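# Convergent iterations for differentiable set-valued maps and the geometry of the range space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaydu and Geoffroy proved that a generalized equation $f(x)+F(x)\ni0$, with $F$ strictly $H$-differentiable and $H$ suitably regular, has linearly convergent Newton sequences in arbitrary Banach spaces. Their construction uses the solution. We ask whether a solution can be reached by a deterministic method that knows $H$ and chooses its steps from the values of $f$, $\nabla f$ and $F$ at earlier iterates. For closed-valued $F$ and small $\nabla f$, the answer depends on the range space $Y$. Every bounded $H$ with positive Banach constant, on any domain space, admits a locally convergent method if and only if $Y$ is Asplund. Every such $H$ admits an R-linearly convergent method if and only if $Y$ is superreflexive. The counterexamples are linear equations satisfying all the hypotheses of Gaydu and Geoffroy.

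*Keywords:* Generalized equations; $H$-differentiability; Prederivatives; Asplund spaces; Superreflexivity; Oracle complexity

## 1. Introduction

In 2013, Gaydu and Geoffroy [1] proposed a Newton iteration for the generalized equation

$$f(x)+F(x)\ni 0, \tag{1}$$

where $f:X\to Y$ and $F:X\rightrightarrows Y$ act between real Banach spaces. They differentiate $F$ in the sense of Pang [2], who extended the prederivatives of Ioffe [3]. Given a positively homogeneous map $H:X\rightrightarrows Y$, the map $F$ is *strictly $H$-differentiable* at $\bar x$ if to each $\delta>0$ there corresponds a neighborhood $U$ of $\bar x$ with

$$F(x)\subset F(x')+H(x-x')+\delta\|x-x'\|\mathbb B\qquad(x,x'\in U). \tag{2}$$

Their iteration is

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_n)+H(x_{n+1}-x_n)\ni0. \tag{3}$$

**Existence of Newton sequences** (Gaydu and Geoffroy [1, Theorem 3.3]). *Let $F$ be strictly $H$-differentiable at a solution $\bar x$ of (1), where $H(\mathbb B)$ is bounded. Near $(0,0)$, let $H^{-1}$ have closed graph and be pseudo-Lipschitz with constant $\kappa$. Near $\bar x$, let the norm and the Lipschitz constant of $\nabla f$ be at most $\tilde\kappa$, where $\kappa\tilde\kappa<1/2$. Then every $x_0$ near $\bar x$ starts some sequence that satisfies (3) and converges Q-linearly to $\bar x$.*

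Inclusion (3) usually has many solutions, and the proof picks one in a small ball centered at $\bar x$. For instance, let $H(u)=\mathcal Au$ for a set $\mathcal A$ of operators, and let (1) be the equation $Ax=b$ with $A\in\mathcal A$. Then $x_1=\bar x$ satisfies (3), but this does not help someone who knows only $\mathcal A$, $b$ and $Ax_0$.

Later Newton methods approximate only the single-valued term [4,5], or work in finite dimensions with coderivatives at the iterates [6,7]. Prederivatives are also known to give openness theorems [3,8,9], which concern the existence of solutions. In the opposite direction, Dereziński, Epperly and Meyer [10] showed that forward evaluations cannot solve a general well-conditioned linear system quickly. Their solver, however, has no regular prederivative to guide it. The following question does not seem to have been asked.

*Given $H$, can one reach a solution of (1) using only the quantities $f(x_n)$, $\nabla f(x_n)$ and $F(x_n)$ that occur in (3)?*

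We allow every deterministic rule that computes the next step from all the quantities observed so far. This includes selection rules for (3), damping, line searches and quasi-Newton updates. We take $H(\mathbb B)$ bounded, $F$ closed-valued and $\|\nabla f(\bar x)\|\le C(H)/2$, where $C(H)$ is Ioffe's Banach constant. With the definitions of Section 2, the answer is as follows (Theorem 4.6).

- Every $H$ with values in $Y$ and $C(H)>0$ admits a locally convergent method if and only if $Y$ is an Asplund space.
- Every such $H$ admits an R-linearly convergent method if and only if $Y$ is superreflexive.
- If $Y$ is finite-dimensional, a given $H$ admits an R-linearly convergent method if and only if $C(H)>0$.

The negative parts of the first two assertions hold for linear equations, on a suitable domain space, to which the theorem of [1] applies. Thus for $Y=\ell_1$ or $C[0,1]$, convergent Newton sequences exist but no method can always find a solution. For $Y=c_0$ a solution can be found, but every method is arbitrarily slow on some equation. The positive parts use a modification of (3). When $H$ comes from a compact convex set of square matrices, it can be taken to be a damped form of (3).

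Section 2 contains the definitions and the quoted results. Section 3 constructs the convergent iteration, and Section 4 constructs the counterexamples. Section 5 compares the results with the closest earlier work.

**Notation.** All spaces are nonzero. We write $\mathbb B$ for the closed unit ball of any space, $\mathbb B_r(x)=x+r\mathbb B$, and $\mathbb S^*$ for the unit sphere of $Y^*$. The distance from $x$ to a set $S$ is $d(x,S)$.

## 2. Background material

Throughout, $H:X\rightrightarrows Y$ is positively homogeneous, has nonempty values, and has finite outer norm $|H|^+=\sup\{\|v\|: v\in H(\mathbb B)\}$. In particular $H(0)=\{0\}$. For $\delta>0$ we put $H^\delta(u)=H(u)+\delta\|u\|\mathbb B$.

**Definition 2.1** (Ioffe [3]). The *Banach constant* of $H$ is

$$C(H)=\inf_{p\in\mathbb S^*}\sigma_H(p),\qquad\text{where}\quad \sigma_H(p)=\sup_{u\in\mathbb B}\ \inf_{v\in H(u)}\langle p,v\rangle .$$

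For a linear operator $A$ this is $\inf_{p\in\mathbb S^*}\|A^*p\|$, which is positive exactly when $A$ is onto. In general $0\le C(H)\le|H|^+$, and $\sigma_H$ is Lipschitz. Moreover $C(H^\delta)\ge C(H)-\delta$, and $C(A+H)\ge C(H)-\|A\|$ for every bounded operator $A$.

**Definition 2.2.** A triple $(f,F,\bar x)$ is *$H$-smooth* if

- $\bar x$ solves (1);
- $f$ is Fréchet differentiable near $\bar x$, and $\nabla f$ is continuous at $\bar x$;
- $F$ has closed values and is strictly $H$-differentiable at $\bar x$.

It is an *$H$-problem* if in addition $\|\nabla f(\bar x)\|\le C(H)/2$.

The last condition plays the role of $\kappa\tilde\kappa<1/2$ in [1].

**Definition 2.3.** A *method* is a map that assigns a step $x_{n+1}-x_n\in X$ to each finite list of observations $(f(x_k),\nabla f(x_k),F(x_k))_{0\le k\le n}$. The derivative is omitted where it does not exist.

We say that $H$ *admits a convergent method* if there is a method whose iterates converge to some solution $x_\infty$ of (1), for every $H$-problem and every $x_0$ in a neighborhood of $\bar x$. The neighborhood may depend on the problem. The method is *linearly convergent* if, moreover, $\limsup\|x_n-x_\infty\|^{1/n}<1$ for each of these sequences.

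A method may depend on $H$ in any way, and it need not be continuous or computable. Like (3), it is invariant under translations of $X$.

A functional $\zeta$ is a *Fréchet normal* to a set $S$ at $z\in S$ if $\langle\zeta,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $S$. We use the following classical facts, together with the fact that $Y\times\mathbb R$ is Asplund whenever $Y$ is.

**Theorem 2.4.**

(i) (Fabian [11]; see [12, Theorem 2.33].) *Let $S$ be a closed subset of an Asplund space $Z$, and let a convex Lipschitz function $g:Z\to\mathbb R$ attain its minimum over $S$ at $\bar z$. For every $\varepsilon>0$ there are $z\in S\cap\mathbb B_\varepsilon(\bar z)$, $z'\in\mathbb B_\varepsilon(\bar z)$, a Fréchet normal $\zeta$ to $S$ at $z$, and $\zeta'\in\partial g(z')$ with $\|\zeta+\zeta'\|\le\varepsilon$.*

(ii) (Namioka and Phelps [13].) *If $Y$ is not Asplund, there are $\theta\in(0,1]$ and a nonempty subset $\Lambda$ of the unit ball of $Y^*$ whose nonempty relatively weak\* open subsets all have diameter greater than $\theta$.*

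**Theorem 2.5** (Enflo [14], James [15]; see [16, Part 4]).

(i) *A superreflexive space has an equivalent uniformly smooth norm $|\cdot|$. That is, for each $\varepsilon>0$ there is $\eta>0$ such that $|y+v|+|y-v|\le2|y|+\varepsilon|v|$ whenever $|v|\le\eta|y|$.*

(ii) *If $Y$ is not superreflexive, then for every $m$ there are $z_1,\dots,z_m\in Y$ and $q_1,\dots,q_m\in Y^*$, all of norm at most $1$, with $\langle q_j,z_i\rangle=1/2$ for $j\le i$ and $\langle q_j,z_i\rangle=0$ for $j>i$.*

## 3. Local behavior of a modified iteration

If $C(H)>0$, we can decrease any chosen linear functional of the residual, while the rest of its change is controlled only in norm. We describe this by a game with a parameter $\lambda>1$.

The game starts at some $y_0\in Y$. At turn $n$ the first player chooses $p_n\in\mathbb S^*$ and $t_n\ge0$. The second player replies with $v_n\in Y$ such that

$$\langle p_n,v_n\rangle\ge t_n,\qquad\|v_n\|\le\lambda t_n, \tag{4}$$

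and $y_{n+1}=y_n-v_n$. A reply always exists. A strategy of the first player is *winning with constant $K$* if, for every $y_0$ and all replies,

$$y_n\to0\qquad\text{and}\qquad\sum_n t_n\le K\|y_0\|.$$

The convergence theorem rests on two lemmas about this game.

**Lemma 3.1.** *If $Y$ is superreflexive, there are $D\ge1$, $\gamma\in(0,1)$ and a winning strategy for which $\max\{t_n,\|y_n\|\}\le D\gamma^n\|y_0\|$. In a Hilbert space one can take $D=1$ and $\gamma=(1-\lambda^{-2})^{1/2}$.*

**Proof.** Take a uniformly smooth norm with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$. Let $\eta$ correspond to $\varepsilon=1/(2D\lambda)$, and put $\tau=\min\{1,\eta/(D\lambda)\}$.

At $y=0$, play $t=0$. At $y\ne0$, let $j$ be the norming functional of $y$ for $|\cdot|$, so that $\|j\|\ge1$. Play $p=j/\|j\|$ and $t=\tau|y|$. Every reply satisfies $\langle j,v\rangle\ge t$ and $|v|\le D\lambda t\le\eta|y|$. Since $|y+v|\ge|y|+\langle j,v\rangle$, we get

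$$|y-v|\le|y|-t+\varepsilon D\lambda t=(1-\tau/2)|y|.$$

This proves the first assertion with $\gamma=1-\tau/2$.

In a Hilbert space, play $p=y/\|y\|$ and $t=\|y\|/\lambda^2$. Then $\|y-v\|^2\le\|y\|^2-2t\|y\|+\lambda^2t^2=(1-\lambda^{-2})\|y\|^2$. □

The next proof does not use a smooth norm.

**Lemma 3.2.** *If $Y$ is Asplund, the first player has a winning strategy with constant $2$.*

**Proof.** We keep track of a budget. States are pairs $(y,s)$ in $Z=Y\times\mathbb R$, with the sum norm, and a turn leads from $(y,s)$ to $(y-v,s-t)$. For $r>0$ consider the open sets

$$\Omega=\{(y,s):s>\|y\|\},\qquad\Omega_r=\{(y,s)\in\Omega:\|y\|<r\}.$$

Let $W$ be the set of states from which the first player can force a visit to $\Omega_r$ after finitely many turns, possibly none. Let $S$ be the closure of $Z\setminus W$. Then $S\cap\Omega_r=\emptyset$. We claim that $S\cap\Omega=\emptyset$.

Suppose that $(\hat y,\hat s)\in S\cap\Omega$. Choose $a>1$ with $a\|\hat y\|<\hat s$, and put

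$$g(y,s)=a\|y\|-\min\{s,\hat s\}.$$

This function is convex, Lipschitz and bounded below, and $g(\hat y,\hat s)<0$. Fix $\varepsilon\in(0,r)$ with $4\varepsilon(\lambda+1)\le a-1$. By Ekeland's principle there is $\bar z=(\bar y,\bar s)\in S$ with $g(\bar z)<0$ that minimizes $g+\varepsilon\|\cdot-\bar z\|$ over $S$. Since $g(\bar z)<0$, we have $\bar z\in\Omega$. Since $\bar z\notin\Omega_r$, we have $\|\bar y\|\ge r$.

Theorem 2.4(i) and the convex sum rule give a Fréchet normal $\zeta$ to $S$ at some $z\in S$, a point $z'\in\mathbb B_\varepsilon(\bar z)$, and $\zeta'\in\partial g(z')$ with $\|\zeta+\zeta'\|\le2\varepsilon$. The first component of $z'$ is nonzero. Hence $\zeta'=(ap,-\mu)$ with $p\in\mathbb S^*$ and $\mu\in[0,1]$.

Let the first player choose this $p$ and some $t>0$. For any reply $v$, the displacement $w=-(v,t)$ satisfies $\|w\|\le(\lambda+1)t$ and

$$\langle\zeta,w\rangle\ge a\langle p,v\rangle-\mu t-2\varepsilon(\lambda+1)t\ge(a-1)t/2 .$$

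Choose $\beta\in(0,1]$ with $\beta\|\zeta\|\le(a-1)/4$. Whenever $\|h\|\le\beta t$,

$$\langle\zeta,h+w\rangle\ge(a-1)t/4,\qquad\|h+w\|\le(\lambda+2)t.$$

As $\zeta$ is a Fréchet normal, we may fix $t$ so small that none of the points $z+h+w$ lies in $S$. They all lie in $W$, so $z+h\in W$ whenever $\|h\|\le\beta t$. Thus $z$ is an interior point of $W$, which contradicts $z\in S$. The claim follows, and with it $\Omega\subset W$ for every $r$.

If $y_0=0$, the first player always plays $t=0$. Otherwise the game starts from $(y_0,2\|y_0\|)\in\Omega$. The player forces visits to $\Omega_1,\Omega_{1/2},\Omega_{1/3},\dots$ in turn, playing $t=0$ once after each visit. The budget is positive at each visit, so $\sum t_n\le2\|y_0\|$. By (4) the sequence $y_n$ converges, and the visits show that its limit is $0$. □

We now define the iteration. Fix $0<c<L$ and a winning strategy for $\lambda=L/c$. Write $G=f+F$ and $H_x=\nabla f(x)+H$. Given $x_0$, choose $y_0\in G(x_0)$ with $\|y_0\|\le2d(0,G(x_0))$. At step $n$, let $(p_n,t_n)$ be the move prescribed by the strategy. Choose $u_n\in\mathbb B$ and define $x_{n+1}$ so that

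$$\inf_{v\in H_{x_n}(u_n)}\langle p_n,v\rangle\ge\frac{c+C(H_{x_n})}2,\qquad x_{n+1}=x_n-\frac{t_n}{c}\,u_n. \tag{5}$$

Then choose $y_{n+1}\in G(x_{n+1})$ such that $v_n=y_n-y_{n+1}$ satisfies (4). If some choice is impossible, all later steps are zero. Once the choices are made by fixed choice functions, this is a method in the sense of Definition 2.3.

**Theorem 3.3.** *Let $Y$ be Asplund and let $(f,F,\bar x)$ be $H$-smooth. Suppose that*

$$0<c<C(\nabla f(\bar x)+H),\qquad|\nabla f(\bar x)+H|^+<L.$$

*Then there is $r>0$ such that, for $x_0\in\mathbb B_r(\bar x)$, all the choices above are possible and every resulting sequence converges to a solution $x_\infty$ of (1).*

*If $Y$ is superreflexive and the strategy is that of Lemma 3.1, then $\|x_n-x_\infty\|=O(\gamma^n)$. In a Hilbert space $Y$ one can take $\gamma=(1-c^2/L^2)^{1/2}$.*

**Proof.** Choose $\delta>0$ with $C(H_{\bar x})\ge c+5\delta$ and $|H_{\bar x}|^+\le L-3\delta$. Choose a ball $U=\mathbb B_a(\bar x)$ on which (2) holds and $\|\nabla f(x)-\nabla f(x')\|\le\delta$. For $x,x'\in U$ we have $C(H_x)\ge c+4\delta$ and $|H_x|^+\le L-2\delta$. By the mean value inequality,

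$$G(x)\subset G(x')+H_x(x-x')+2\delta\|x-x'\|\mathbb B\subset G(x')+L\|x-x'\|\mathbb B. \tag{6}$$

Let $K$ be the constant of the strategy, and let $r=a/(1+2KL/c)$. For $x_0\in\mathbb B_r(\bar x)$, inclusion (6) gives $d(0,G(x_0))\le Lr$. Since $G(x_0)$ is closed, $y_0$ exists, and $\|y_0\|\le2Lr$.

Suppose that $x_0,\dots,x_n\in U$ and $y_0,\dots,y_n$ have been constructed. Since $C(H_{x_n})>c$, a vector $u_n$ as in (5) exists. The play so far can be continued indefinitely, so $t_0+\dots+t_n\le K\|y_0\|$. Therefore $\|x_{n+1}-\bar x\|\le r+2KLr/c=a$. By (6) there is $y_{n+1}\in G(x_{n+1})$ with

$$y_n-y_{n+1}\in\frac{t_n}c\big(H_{x_n}(u_n)+2\delta\mathbb B\big).$$

The lower bound in (5) is at least $c+2\delta$, and $|H_{x_n}|^++2\delta\le L$. So this difference satisfies (4), and the induction continues.

It follows that $y_n\to0$ and $\sum\|x_{n+1}-x_n\|<\infty$. Let $x_\infty\in U$ be the limit. By (6),

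$$d(0,G(x_\infty))\le\|y_n\|+L\|x_n-x_\infty\|\to0,$$

so $0\in G(x_\infty)$. The rates follow from $\|x_n-x_\infty\|\le c^{-1}\sum_{k\ge n}t_k$. □

**Remark 3.4** (Relation to (3)). Let $X=Y$ be Euclidean and $H(u)=\mathcal Au$, where $\mathcal A$ is a compact convex set of matrices. Put $\mathcal M=\nabla f(x_n)+\mathcal A$ and $C_n=C(H_{x_n})>c$. Every $M\in\mathcal M$ satisfies $\|M^{-1}\|\le1/C_n$. Let $y_n\neq0$. Kakutani's theorem gives a fixed point $M_n$ of

$$M'\mapsto\operatorname*{argmin}_{M\in\mathcal M}\,\langle y_n,MM'^{-1}y_n\rangle .$$

Then $\langle y_n,MM_n^{-1}y_n\rangle\ge\|y_n\|^2$ for all $M\in\mathcal M$. With the Hilbert space strategy, $u_n=C_nM_n^{-1}y_n/\|y_n\|$ therefore satisfies (5). The resulting step is $(cC_n/L^2)\,d$, where $d=-M_n^{-1}y_n$ is a step allowed by (3). In this case the iteration is a damped form of (3) with a selection rule.

The next result shows why a condition on the Banach constant is needed.

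**Proposition 3.5.** *Suppose that $\sigma_H(p)=0$ for some $p\in\mathbb S^*$. For every method there is an $H$-problem, with $F$ constant and $f$ of class $C^2$, that has the following property. From each of a sequence of starting points tending to $\bar x$, the iterates satisfy $d(x_n,(f+F)^{-1}(0))\ge n^{-2}$ for infinitely many $n$.*

**Proof.** Choose $w\in Y$ with $\langle p,w\rangle=1$. Choose $\ell\in X^*$ and $u_0\in X$ with $\|\ell\|=\|u_0\|=\ell(u_0)=1$. Put

$$F(x)=\{y:\langle p,y\rangle\ge0\},\qquad f(x)=g(\ell(x))\,w,$$

where $g:\mathbb R\to[0,\infty)$ is to be constructed. Then (1) reads $g(\ell(x))=0$. For $u\ne0$ and $\delta>0$ there is $v\in H(u)$ with $\langle p,v\rangle\le\delta\|u\|/\|w\|$. If $y$ lies in the half-space, so does $y-v+\delta\|u\|w/\|w\|$. Hence (2) holds on all of $X$.

Put $l_1=1$. Given $l_k$, choose an integer $N_k\ge k$ so large that, with $M_k=k(N_k+1)+1$,

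$$l_{k+1}:=l_k/(3M_k)\ge N_k^{-2}.$$

Let $\alpha_k=2^{-k}l_k^2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$.

Put $s_1=0$. Given $s_1,\dots,s_k$, define

$$g_k(s)=\sum_{i\le k}\alpha_i\,\psi\Big(\frac{s-s_i}{l_i}\Big)+\sum_{i>k}\alpha_i .$$

Run the method for $N_k$ steps from each of the points $s_1u_0,\dots,s_ku_0$, with $g_k$ in place of $g$. These runs visit fewer than $M_k$ points. Divide $[s_k-l_k,s_k+l_k]$ into $M_k$ intervals of length $6l_{k+1}$. The interior of one of them contains $\ell(x)$ for no visited point $x$. Let $s_{k+1}$ be its midpoint.

Finally let $g(s)=\sum_i\alpha_i\psi((s-s_i)/l_i)$. The series and its first two derivatives converge uniformly. The only zero of $g$ is $\bar s=\lim s_k$. It satisfies $|\bar s-s_k|\le l_k$ for all $k$, so $g'(\bar s)=g''(\bar s)=0$. Thus $\bar x=\bar su_0$ gives an $H$-problem.

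We have $g=g_k$ outside $[s_{k+1}-2l_{k+1},s_{k+1}+2l_{k+1}]$. Hence the runs made at stage $k$ are also runs for $g$. Each of their points satisfies $|\ell(x)-\bar s|\ge2l_{k+1}\ge N_k^{-2}$. For the starting point $s_ju_0$, the assertion therefore holds at $n=N_k$ for all $k\ge j$. □

For $X=Y=\mathbb R$ and $H(u)=[-|u|,|u|]$, this problem satisfies every hypothesis of [1, Theorem 3.3]. Those hypotheses therefore do not yield a linearly convergent method, even on the real line.

## 4. Failure of convergence in general Banach spaces

Let $\Gamma$ be a norm dense subset of $\mathbb S^*$, and let $X=\ell_1(\Gamma)$, with unit vectors $e_p$. An operator $A:X\to Y$ is determined by its *columns* $Ae_p$, and $\|A\|=\sup_p\|Ae_p\|$. For $0<c<1$ put

$$\mathcal A_c=\{A:\ \|Ae_p\|\le1\ \text{ and }\ \langle p,Ae_p\rangle\ge c\ \text{ for all }p\in\Gamma\},\qquad \mathcal H_c(u)=\overline{\mathcal A_cu}.$$

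The set $\mathcal A_c$ is nonempty and convex. We regard the equation $Ax=b$ as (1) with $f\equiv-b$ and $F(x)=\{Ax\}$.

**Lemma 4.1.** *We have $|\mathcal H_c|^+\le1$ and $C(\mathcal H_c)\ge c$, and every $A\in\mathcal A_c$ is onto. At each of its solutions, the equation $Ax=b$ is an $\mathcal H_c$-problem that satisfies the hypotheses of [1, Theorem 3.3].*

**Proof.** The first bound is clear. Taking $u=e_p$ gives $\sigma_{\mathcal H_c}(p)\ge c$ on $\Gamma$, and hence on $\mathbb S^*$. In particular $\|A^*p\|\ge c$ on $\mathbb S^*$, so $A(\mathbb B)$ contains the open ball of radius $c$.

The map $\mathcal H_c$ has closed values and is Lipschitz for the Hausdorff distance, so its graph is closed. Let $v\in\mathcal H_c(u)$, $v'\in Y$ and $\varepsilon>0$. Choose $A\in\mathcal A_c$ with $\|Au-v\|<\varepsilon$. There is $h$ with $Ah=v'-Au$ and $\|h\|\le(\|v-v'\|+\varepsilon)/c$, and then $v'\in\mathcal H_c(u+h)$. Thus $\mathcal H_c^{-1}$ is Lipschitz with any constant $\kappa>1/c$.

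Finally, (2) holds even with $\delta=0$, and $\nabla f=0$. □

A method learns about $A$ only through the images of its steps. We therefore consider an *interrogation*, by which we mean a rule that produces $d_1\in X$ and then produces $d_{n+1}\in X$ from the answers $a_1,\dots,a_n\in Y$. We shall invent the answers one at a time, and only afterwards find $A$ with $Ad_n=a_n$ for all $n$.

The first lemma of the construction allows us to ignore a small part of each $d_n$ while still answering exactly. We treat nonnegative elements of $\ell_1(\Gamma)$ as measures on $\Gamma$.

**Lemma 4.2.** *Let $0<c<c'<1$ and $\eta=(c'-c)/2$. One can attach*

- *to each list $d_1,\dots,d_n$ in $X$, a measure $\mu_n\in\ell_1(\Gamma)$ of mass at most $n$, and*
- *to each such list together with finite sets $\Gamma_1\subset\dots\subset\Gamma_n\subset\Gamma$, a vector $\tilde d_n$ supported in $\Gamma_n$,*

*so that the following holds. If infinite sequences $(d_n)$ and $(\Gamma_n)$ satisfy*

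$$\mu_n(\Gamma\setminus\Gamma_n)\le\eta2^{-n} \tag{7}$$

*for all $n$, then for every $T\in\mathcal A_{c'}$ there is $A\in\mathcal A_c$ with $Ad_n=T\tilde d_n$ for all $n$.*

**Proof.** By Auerbach's lemma and the Hahn–Banach theorem, there is a projection $P_n=\sum_i\langle\xi_i^*,\cdot\rangle\xi_i$ onto $\operatorname{span}\{d_1,\dots,d_n\}$ with at most $n$ terms and $\|\xi_i\|=\|\xi_i^*\|=1$. Put $\mu_n=\sum_i|\xi_i|$. If $\Pi_\Delta$ denotes the coordinate projection onto $\Delta\subset\Gamma$, then $\|\Pi_\Delta P_n\|\le\mu_n(\Delta)$. Define

$$R_k=\Pi_{\Gamma_{k+1}\setminus\Gamma_k}P_k,\qquad\tilde d_n=\frac1{1+\eta}\Big(\Pi_{\Gamma_n}d_n-\sum_{k<n}R_kd_n\Big).$$

The vector $\tilde d_n$ is supported in $\Gamma_n$ and depends only on the permitted data.

Assume (7). Then $R=\sum_{k\ge1}R_k$ has norm at most $\eta$. Hence $J=(I-R)/(1+\eta)$ satisfies $\|J\|\le1$ and $\|I-J\|\le2\eta$. For $k\ge n$ we have $P_kd_n=d_n$, and so $\Pi_{\Gamma_k}d_n\to d_n$ as $k\to\infty$ by (7). Consequently

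$$\sum_{k\ge n}R_kd_n=d_n-\Pi_{\Gamma_n}d_n,$$

which gives $Jd_n=\tilde d_n$. The operator $A=TJ$ has norm at most $1$, and $\langle p,Ae_p\rangle\ge c'-2\eta=c$. □

The geometry of $Y$ enters through the following notion. Two sets $Q^+,Q^-\subset Y^*$ are *$\theta$-separated* if there are $z\in\mathbb B$ and $s\in\mathbb R$ with $\pm(\langle q,z\rangle-s)\ge\theta/2$ for all $q\in Q^\pm$.

A *$\theta$-reserve* is a finite or infinite sequence $\mathcal Q_0,\mathcal Q_1,\dots$ of nonempty families of nonempty subsets of the unit ball of $Y^*$. For every family $\mathcal Q_k$ other than the last, each $Q\in\mathcal Q_k$ must have two properties:

- (R1) $Q$ contains two $\theta$-separated members of $\mathcal Q_{k+1}$;
- (R2) whenever $Q$ is the union of two sets, one of them belongs to $\mathcal Q_{k+1}$.

**Lemma 4.3.** *If $Y$ is not superreflexive, there are arbitrarily long finite $\frac12$-reserves. If $Y$ is not Asplund, there is an infinite $\theta$-reserve for some $\theta\in(0,1]$.*

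**Proof.** In the first case, apply Theorem 2.5(ii) with $m=2^h$. For $0\le k\le h$, let $\mathcal Q_k$ consist of the subsets of $\{q_1,\dots,q_m\}$ with at least $2^{h-k}$ elements. Property (R2) is clear. For (R1), split $Q$ by index into a lower and an upper half. If $i$ is the largest index in the lower half, then $z_i$ separates the halves, with $s=1/4$.

In the second case, take $\Lambda$ and $\theta$ from Theorem 2.4(ii), and give $\Lambda$ the weak\* topology. Let every $\mathcal Q_k$ be the family of somewhere dense subsets of $\Lambda$. A union of two nowhere dense sets is nowhere dense, which gives (R2).

For (R1), let $Q$ be dense in a nonempty open set $O\subset\Lambda$. Choose $q^\pm\in O$ and $z\in\mathbb B$ with $\langle q^+-q^-,z\rangle>\theta$, and put $s=\langle q^++q^-,z\rangle/2$. The sets $O^\pm=\{q\in O:\pm(\langle q,z\rangle-s)>\theta/2\}$ are nonempty and open. So $Q\cap O^+$ and $Q\cap O^-$ are somewhere dense and $\theta$-separated. □

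Fix an interrogation and constants $c<c'$. For $0\le N\le\infty$, we say that *the rounds up to $N$ are completed* if we have chosen

- answers $a_n$ and increasing finite sets $\Gamma_n$ satisfying (7), for all integers $1\le n\le N$, and
- columns $Te_p\in\mathbb B$ with $\langle p,Te_p\rangle\ge c'$, for all $p\in\Gamma_N$,

in such a way that $a_n=T\tilde d_n$ for these $n$. Here $\Gamma_0=\emptyset$ and $\Gamma_\infty=\bigcup_n\Gamma_n$. Let $V_N$ be the span of the chosen columns. It contains all the answers given so far.

Once all rounds are completed, we can fill in the remaining columns to obtain $T\in\mathcal A_{c'}$. Lemma 4.2 then gives an operator $A\in\mathcal A_c$ for which all our answers are true.

**Lemma 4.4.** *Let $0<\theta\le1$, $c'=\theta/320$ and $c=\theta/400$. Suppose that the rounds up to $N<\infty$ are completed, and let $b\in Y$ satisfy $\rho:=d(b,V_N)>0$. Let $N<N'\le\infty$. Assume that there are arbitrarily long $\theta$-reserves and, if $N'=\infty$, an infinite one. Then the rounds up to $N'$ can be completed, keeping the earlier choices, so that $d(b,V_{N'})\ge\rho/4$.*

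**Proof.** We shall place all the columns in the kernel of a single functional $\varphi$, which is determined only at the end.

We work with a member $Q$ of a reserve, starting in $\mathcal Q_0$. Each use of (R1) or (R2) replaces $Q$ by a subset that belongs to the next family. For a subspace $U\subset Y$, let $\operatorname{diam}_UQ$ be the diameter in $U^*$ of the set of restrictions of elements of $Q$. If $\dim U\le m$, the unit ball of $U^*$ is covered by at most $(1+4/\varepsilon)^m$ sets of diameter at most $\varepsilon$. So we can achieve $\operatorname{diam}_UQ\le\varepsilon$ with a number of uses of (R2) bounded in terms of $m$ and $\varepsilon$.

If $N'<\infty$, the total number of uses below is bounded in terms of $N'$, $\dim V_N$ and $\theta$ alone. We may therefore fix a sufficiently long reserve in advance.

*Step 1: initialization.* Let $v\in V_N$ be nearest to $b$, and put $\hat b=(b-v)/\rho$. Then $\|\hat b\|=d(\hat b,V_N)=1$. Choose $\varphi_N\in\mathbb S^*$ vanishing on $V_N$ with $\langle\varphi_N,\hat b\rangle=1$.

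Put $U_N=V_N+\mathbb R\hat b$ and $\varepsilon_n=\theta2^{-n-3}$, so that $\sum_{n\ge0}\varepsilon_n=\theta/4$. Use (R2) to get $Q_N$ with $\operatorname{diam}_{U_N}Q_N\le\varepsilon_N$. Pick $q_N\in Q_N$ and let $\psi=\varphi_N-q_N$. For $Q\subset Q_N$ write

$$\widehat Q=Q+\psi+\tfrac\theta4\mathbb B.$$

All elements of $\widehat Q$ have norm at most $4$.

*Step 2: settling an index.* Say that $Q$ *settles* $p\in\Gamma$ if there is $w\in\mathbb B$ with

$$\big\langle p,\ w-\langle\varphi,w\rangle\hat b\big\rangle\ge\theta/64\qquad\text{for all }\varphi\in\widehat Q. \tag{8}$$

The same $w$ then works for every subset of $Q$. We claim that if $Q^+,Q^-\subset Q_N$ are $\theta$-separated, then each $p$ is settled by at least one of them.

If $|\langle p,\hat b\rangle|\le1/16$, take $w\in\mathbb B$ with $\langle p,w\rangle\ge1/2$. The left side of (8) is then at least $1/4$.

Suppose instead that $|\langle p,\hat b\rangle|>1/16$. By separation there are $z\in\mathbb B$ and $s'\in\mathbb R$ with $\pm(\langle\varphi,z\rangle-s')\ge\theta/4$ on $\widehat{Q^\pm}$. Put $\xi=\langle p,z\rangle/\langle p,\hat b\rangle$. Then

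$$\big\langle p,\ z-\langle\varphi,z\rangle\hat b\big\rangle=\langle p,\hat b\rangle\,\big(\xi-\langle\varphi,z\rangle\big).$$

If $\xi\ge s'$, the last factor is at least $\theta/4$ on $\widehat{Q^-}$. If $\xi<s'$, it is at most $-\theta/4$ on $\widehat{Q^+}$. In either case $w=z$ or $w=-z$ satisfies (8) for the corresponding set. This proves the claim.

When $Q$ is split by (R1), the sets of indices left unsettled by the two parts are therefore disjoint. Both are contained in the set left unsettled by $Q$. So, for any finite measure on $\Gamma$, one use of (R1) can at least halve the measure of the unsettled indices.

*Step 3: round $n$.* For $p\in\Gamma_N$ put $w_p=5Te_p$. For integers $N<n\le N'$ we construct $Q_n\subset Q_{n-1}$, $U_n\supset U_{n-1}$, $q_n\in Q_n$ and $\varphi_n\in Y^*$ such that

$$\operatorname{diam}_{U_n}Q_n\le\varepsilon_n,\qquad\varphi_n=\varphi_{n-1}\text{ on }U_{n-1},\qquad\|\varphi_n-q_n-\psi\|\le\sum_{k=N}^{n-1}\varepsilon_k. \tag{9}$$

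In particular $\varphi_n\in\widehat{Q_n}$.

The earlier answers determine $d_n$, and hence $\mu_n$. Let $m$ be the least integer with $n2^{-m}<\eta2^{-n}$. By Step 2, $m$ uses of (R1) give $Q'\subset Q_{n-1}$ whose unsettled indices have $\mu_n$-measure less than $\eta2^{-n}$. We can therefore satisfy (7) by adding to $\Gamma_{n-1}$ finitely many indices settled by $Q'$. This defines $\Gamma_n$. For each new index $p$, fix a vector $w_p$ that satisfies (8) for $Q'$.

Now $\tilde d_n$ is known. Put

$$\omega_n=\sum_{p\in\Gamma_n}\tilde d_n(p)\,w_p,\qquad U_n=U_{n-1}+\mathbb R\omega_n .$$

The dimension grows by at most one, however large $\Gamma_n$ is. Use (R2) to get $Q_n\subset Q'$ with $\operatorname{diam}_{U_n}Q_n\le\varepsilon_n$, and pick $q_n\in Q_n$.

By the Hahn–Banach theorem, the restriction of $q_n-q_{n-1}$ to $U_{n-1}$ has an extension $\chi\in Y^*$ of norm at most $\varepsilon_{n-1}$. Then $\varphi_n=\varphi_{n-1}+q_n-q_{n-1}-\chi$ satisfies (9). We give the answer

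$$a_n=\tfrac15\big(\omega_n-\langle\varphi_n,\omega_n\rangle\hat b\big).$$

*Step 4: the columns.* If $N'<\infty$, let $\varphi=\varphi_{N'}$. Otherwise let $\varphi$ be a weak\* cluster point of $(\varphi_n)$. In both cases $\|\varphi\|\le4$, and $\varphi=\varphi_n$ on $U_n$ for each $n$. Define

$$Te_p=\tfrac15\big(w_p-\langle\varphi,w_p\rangle\hat b\big)\qquad(p\in\Gamma_{N'}).$$

Since $\varphi$ vanishes on $V_N$, the old columns are unchanged. If $p$ was added in round $n$, then the inequality in (8) holds for $w_p$ and every $\varphi_k$ with $k\ge n$, and hence for $\varphi$. Thus $\|Te_p\|\le1$ and $\langle p,Te_p\rangle\ge\theta/320=c'$. Since $\omega_n\in U_n$, we also have $T\tilde d_n=a_n$. The rounds up to $N'$ are completed.

Finally, $\langle\varphi,\hat b\rangle=1$, so $\varphi$ annihilates every column, while $\langle\varphi,b\rangle=\rho$. Hence $d(b,V_{N'})\ge\rho/4$. □

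We can now prove the lower bounds. Since $\|A\|\le1$, each of them also bounds from below the distance from $x_n$ to the whole solution set.

**Theorem 4.5.** *Let $b\in Y$ be a unit vector, and fix any method on $X=\ell_1(\Gamma)$.*

(i) *If $Y$ is not Asplund, there are $c\in(0,1)$, depending only on $Y$, and $A\in\mathcal A_c$ with the following property. If $A\bar x=b$, $j\ge1$ is an integer and $x_0=(1-1/j)\bar x$, then*
$$\|Ax_n-b\|\ge1/(4j)\qquad\text{for all }n.$$

(ii) *If $Y$ is not superreflexive and $0<\beta_n\to0$, there is $A\in\mathcal A_{1/800}$ such that, for each starting point of the same form,*
$$\|Ax_n-b\|\ge\beta_n\qquad\text{for all large }n.$$

(iii) *If $Y$ is an infinite-dimensional Hilbert space and $0<c<c'<1$, there is $A\in\mathcal A_c$ such that, for $x_0=0$,*
$$\|Ax_n-b\|\ge(1-c'^2)^{n/2}\qquad\text{for all }n.$$

**Proof.** In the run with index $j$, the vector $Ax_n$ equals $(1-1/j)b$ plus the images of the first $n$ steps. The next step is therefore determined by $j$ and these images, whatever $\bar x$ is.

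List the pairs $(j,n)$ of positive integers in order of increasing $j+n$. At the pair $(j,n)$, ask for the image of the $n$th step of run $j$. This is a single interrogation containing all the runs, and $(j,n)$ occurs among its first $(j+n)^2$ rounds. If the answers come from $A$, then in run $j$

$$\|Ax_n-b\|\ge\frac1j\,d\big(b,\operatorname{span}\{a_1,\dots,a_{(j+n)^2}\}\big). \tag{10}$$

(i) Take an infinite $\theta$-reserve from Lemma 4.3. Lemma 4.4 with $N=0$ and $N'=\infty$ gives $d(b,V_\infty)\ge1/4$. Now apply (10), with $c=\theta/400$.

(ii) Choose integers $0=N_0<N_1<\cdots$ such that $\sqrt{\beta_n}\le4^{-k-1}$ whenever $k\ge1$ and $4n^2>N_k$. Apply Lemma 4.4 with $\theta=1/2$ to each pair $(N_k,N_{k+1})$ in turn. This completes all rounds, with $d(b,V_{N_k})\ge4^{-k}$.

For large $n\ge j$, there is $k\ge1$ with $N_k<4n^2\le N_{k+1}$. By (10), the residual in run $j$ is at least $4^{-k-1}/j\ge\sqrt{\beta_n}/j$. This is at least $\beta_n$ for large $n$.

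(iii) Use only the run from $0$ as the interrogation, and identify $Y^*$ with $Y$. Put $\gamma=(1-c'^2)^{1/2}$ and $q_0=b$. In round $n$, take any finite $\Gamma_n\supset\Gamma_{n-1}$ satisfying (7). Take a unit vector $h_n$ orthogonal to $b$, to $\Gamma_n$ and to $h_1,\dots,h_{n-1}$. Then $q_n=\gamma q_{n-1}+c'h_n$ is a unit vector.

For $p\in\Gamma_n\setminus\Gamma_{n-1}$ we have $|\langle p,q_n\rangle|\le\gamma$. So $p'=p-\langle p,q_n\rangle q_n$ has norm at least $c'$. Put $Te_p=p'/\|p'\|$, so that $\langle p,Te_p\rangle=\|p'\|\ge c'$, and answer $a_n=T\tilde d_n$.

Each new column is orthogonal to $q_n$ and to all later $h_k$, and hence to all later $q_k$. Therefore $d(b,V_n)\ge\langle q_n,b\rangle=\gamma^n$, which gives the assertion. □

Part (iii) shows that no method can guarantee a better factor, in terms of $c/L$ alone, than the factor $(1-c^2/L^2)^{1/2}$ of Theorem 3.3. The bounds for $x_0=0$ also cover rules that are told the positions of the iterates, because the steps then determine the positions.

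Combining the two sections answers the question of the introduction.

**Theorem 4.6.** *Let $Y$ be a Banach space. Let $H$ range over the positively homogeneous maps into $Y$, from arbitrary Banach spaces, that have nonempty values and finite outer norm.*

(a) *Every $H$ with $C(H)>0$ admits a convergent method if and only if $Y$ is Asplund.*

(b) *Every $H$ with $C(H)>0$ admits a linearly convergent method if and only if $Y$ is superreflexive.*

(c) *If $Y$ is superreflexive, then $C(H)>0$ if and only if $H^\delta$ admits a linearly convergent method for some $\delta>0$. If $Y$ is finite-dimensional, then $C(H)>0$ if and only if $H$ itself admits one.*

*Assertions (a) and (b) remain true if one considers only linear equations that satisfy the hypotheses of [1, Theorem 3.3].*

**Proof.** If $C(H)>0$, the constants $c=C(H)/3$ and $L=2|H|^+$ satisfy the inequalities of Theorem 3.3 for every $H$-problem. Superreflexive spaces are Asplund, so that theorem gives the methods required in (a) and (b). It also gives those in (c), because $C(H^\delta)>0$ for $\delta<C(H)$.

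The converses in (a) and (b), and the last assertion, follow from Lemma 4.1 and Theorem 4.5 with $\beta_n=1/n$.

It remains to treat $C(H)=0$ in (c). For each $\delta>0$ there is $p\in\mathbb S^*$ with $\sigma_H(p)<\delta$, and then $\sigma_{H^\delta}(p)=0$. If $Y$ is finite-dimensional, $\sigma_H$ itself vanishes somewhere on the compact set $\mathbb S^*$. In both cases Proposition 3.5 excludes linear convergence. □

## 5. Concluding remarks

We close by comparing these results with the closest work and by naming the sources of the ideas used.

*The existence theorems of Gaydu and Geoffroy, and of Ioffe, Cibulka and Fabian.* Theorem 4.5 does not contradict [1]. The Newton sequences found there exist in every Banach space, but in general they cannot be extracted from the data in (3). Our hypothesis $C(H)>0$ comes from the surjection theorems of [3]; see [8,9] for later developments. The use of one direction that works against every value of the derivative goes back to Clarke [17]. What we add is the exact class of range spaces in which this hypothesis yields a convergent method, and the class in which it yields a linearly convergent one.

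*Greedy algorithms and games.* The computation in Lemma 3.1 is the standard one for dual greedy algorithms; see Temlyakov [18]. Games between a player who chooses functionals and a player who chooses points were studied by Malý and Zelený [19] and by Deville and Matheron [20]. The latter related them to the Radon–Nikodým property and to superreflexivity. In those games a bounded sequence must be made to converge, whereas in Lemma 3.2 it must reach a prescribed limit along a path of bounded length. A related link between approachability and martingales in Banach spaces appears in [21].

*The lower bounds of Dereziński, Epperly and Meyer.* It is shown in [10] that a solver without access to the transpose needs a number of products proportional to the dimension, even for orthogonal matrices. Their bound covers randomized solvers, which we do not treat. However, any $H$ that serves for all orthogonal matrices has $C(H)=0$. In our examples $C(H)>0$, so the method knows a uniform descent direction for every functional. In a Hilbert space this removes the dependence on the dimension, and the obstruction that remains in other spaces is geometric. Answering first and constructing the problem afterwards is the resisting-oracle technique of Nemirovski and Yudin [22]. Property (R1) is akin to the mistake trees of Littlestone [23].

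*Scope of the results.* The strategy of Lemma 3.2 is not constructive. It shows that the observations suffice, but it gives no formula for the step. We do not claim that the undamped inclusion (3) can always be steered to a solution when $C(H)>0$.

The domain space of the counterexamples depends on $Y$. It can be taken to be $\ell_1$ when $Y^*$ is separable, as for $Y=c_0$. No bounded convex set of uniformly invertible operators could replace $\mathcal A_c$, as the classical method of continuity shows.

Indeed, let $A_0$ and $A$ lie in a convex set of operators with norms at most $1$ and inverses of norm at most $1/c$, where $A_0$ is known. Put $A_t=(1-t)A_0+tA$. Suppose that a procedure returns, for each $w$, a vector $u$ with $\|A_tu-w\|\le\|w\|/4$. Then $\|u\|\le5\|w\|/(4c)$, so $\|A_{t'}u-w\|\le\|w\|/2$ for $|t'-t|\le c/10$. Applying the procedure again to the residual gives the factor $1/4$ for $A_{t'}$. Starting from $A_0^{-1}$, we divide the residual of $Ax=b$ by $4$ with at most $2^{\lceil10/c\rceil}$ evaluations of $A$, in any Banach space. The failure in Theorem 4.5 thus belongs to the setting of [1], where $H^{-1}$ is pseudo-Lipschitz and solutions need not be unique.
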